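# Pairwise Estimators for Gradients of Expectations Are Minimax Optimal in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Walder et al. (2019) proposed gradient estimators in which pairs of samples interact through a Sobolev representation of the integrand with length scale $a$. Their variance is generally of order $1/n$, and in dimension $d$ they use mixed derivatives up to order $d$. For product distributions and a bounded score, we determine up to constants the smallest mean squared error that *any* estimator can guarantee on this Sobolev space uniformly in $d$. The answer covers every sample size, length scale and derivative order, and an unbiased pairwise estimator always attains it.

On the cube the rate is $n^{-2}$ exactly when $a\ge1$. Derivatives of order $\Theta(\log n)$ are then necessary and sufficient, and even adaptive sampling cannot beat $n^{-2}$. At shorter length scales the exponent deteriorates, and on the torus we find it exactly. For Gaussian samples the best possible gain is a factor of $\log n$.

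## 1 Introduction

We study how accurately $n\ge2$ independent samples $\mathbf x_i\sim p(\cdot|\theta)$ allow one to estimate

$$\mu(f)\equiv\nabla_\theta\,\mathbb E_{\mathbf x\sim p(\cdot|\theta)}[f(\mathbf x)]=\mathbb E[fs],\qquad s\equiv\nabla_\theta\log p .\tag{1}$$

The standard methods are the **reparameterisation trick** and the **log-derivative trick** $L_n\equiv\frac1n\sum_if(\mathbf x_i)s(\mathbf x_i)$. Both have variance proportional to $1/n$ (Mohamed et al., 2020). Walder et al. (2019) added the **pairwise estimators**

$$M_n(G)\equiv\frac1{n(n-1)}\sum_{i\ne i'}G(\mathbf x_i,\mathbf x_{i'})\,s(\mathbf x_i),\tag{2}$$

where $\mathbb E_{\mathbf z}G(\mathbf x,\mathbf z)=f(\mathbf x)$. They obtain $G$ from the fundamental theorem of calculus or from a Sobolev kernel, and show a constant-factor gain in combination with $L_n$. The construction has two costs: it uses all $2^d$ mixed derivatives, and it divides by the density. We determine how large the gain can be made, and how much of each cost is unavoidable.

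**Setting.** At the parameter value of interest let $p=\rho^{\otimes d}$, where the density $\rho$ is continuous and positive on an open interval $I$. We also allow $\rho$ to be uniform on the circle $I=\mathbb R/2\mathbb Z$. The scalar $\theta$ acts on the first coordinate, as in a mean-field family, so $s$ is a fixed function of that coordinate. We assume that $s$ is bounded, has mean zero, and does not vanish almost everywhere.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under powers of $\rho$. For $a>0$ let $\mathcal H_d$ be the Sobolev space with norm

$$\|f\|_{\mathcal H}^2\equiv\sum_{J\subseteq\{1,\dots,d\}}\|D_Jf\|^2,\qquad D_J\equiv\prod_{j\in J}a\,\partial_j .$$

It is the $d$-th Hilbert tensor power of $\mathcal H_1$. For uniform $\rho$ on $[-1,1]$ its reproducing kernel is, up to normalisation, the product of the kernels $k_a$ of Walder et al. The $D_Jf$ are the quantities that their multivariate estimator evaluates.

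**Definition 1.1.** (Dimension-free minimax risk.) For $k\in\{0,1,\dots,\infty\}$, an *estimator of order $k$* is any measurable function of the samples and of the numbers $D_Jf(\mathbf x_i)$ with $|J|\le k$. It may be biased, nonlinear or randomised, and it may depend on $\rho,a,s,d$. Put

$$\mathcal E(n,k)\equiv\sup_d\ \inf_{T\text{ of order }k}\ \sup_{f\text{ smooth},\ \|f\|_{\mathcal H}\le1}\mathbb E\,(T-\mu(f))^2 .$$

The positive constants $c,C$, and those implied by $\asymp$, depend only on $\rho,a,s$. Theorem 3.1 determines $\mathcal E(n,k)$ up to such constants, and Table 1 lists some consequences.

| marginal $\rho$ | length scale | minimax risk |
|---|---|---|
| uniform on $[-1,1]$ | $a\ge1$ | $\mathcal E(n,k)\asymp(1+\pi^2a^2/4)^{-k}n^{-1}+n^{-2}$ |
| uniform on $[-1,1]$ | $a<1$ | $cn^{-2+\epsilon}\le\mathcal E(n,\infty)\le Cn^{-1-\epsilon}$ for some $\epsilon>0$ |
| uniform on the circle | $a\ge1/\sqrt3$ | $\mathcal E(n,k)\asymp(1+\pi^2a^2)^{-k}n^{-1}+n^{-2}$ |
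| uniform on the circle | $a<1/\sqrt3$ | $\mathcal E(n,\infty)\asymp n^{-1}(n\sqrt{\log n})^{-1/(1+q)}$, with $q$ from (12) |
| standard Gaussian | any $a$ | $\mathcal E(n,k)\asymp(1+a^2)^{-k}n^{-1}+(n\log n)^{-1}$ |

*Table 1: Best rates that hold uniformly in the dimension.*

Control variates fitted to the samples are a known way to beat $1/n$ in fixed dimension (Oates et al., 2017; Leluc et al., 2023). With chosen points on the cube and fixed $d$, the optimal mean squared integration error on $\mathcal H_d$ is of order $n^{-3}$ (Ullrich, 2017). Dimension-free rates such as those of Kritzer et al. (2019) require weights that make later coordinates less important. Our space has no such weights.

The products of the centred kernel (4) below appear in the derivative-based ANOVA expansion of Lamboni (2022), who also used them to approximate functions with mean squared error $O(1/n)$ (Lamboni, 2025). Estimating spectral coefficients through derivatives, as in Section 6, is the idea of Poincaré chaos (Lüthen et al., 2023). Given these tools, the $n^{-2}$ upper bound is a short step. Our main contributions are the matching lower bounds and the exact rates.

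**Paper Organisation.** Section 2 cancels the leading variance term of the fundamental trick. Section 3 states the minimax theorem and proves its upper bound, and Section 4 proves its lower bound. Section 5 treats adaptive sampling, Section 6 derives Table 1, and Section 7 concludes.

## 2 A Special Case: Subtracting the Fundamental Trick

Walder et al. show that the leading fluctuation of their fundamental trick is the *sum* of those of the two classical tricks. This suggests subtracting it from that sum. For any square-integrable $G$, put

$$\tilde f(\mathbf x)\equiv\mathbb E_{\mathbf z}G(\mathbf x,\mathbf z),\qquad R(\mathbf z)\equiv\mathbb E_{\mathbf x}[G(\mathbf x,\mathbf z)s(\mathbf x)],$$

$$\boxed{\,T_n(G)\equiv L_n+\frac1n\sum_iR(\mathbf x_i)-M_n(G).\,}\tag{3}$$

**Lemma 2.1.** (Mean and variance of (3).) *The estimator $T_n(G)$ is unbiased for (1), whether or not $\tilde f=f$, and*

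$$\mathbb V[T_n(G)]\le\|s\|_\infty^2\left(\frac{\|f-\tilde f\|^2}{n}+\frac{2\,\mathbb E\,G^2}{n(n-1)}\right).$$

*Proof.* (Of Lemma 2.1.) Let

$$h(\mathbf x,\mathbf z)=G(\mathbf x,\mathbf z)s(\mathbf x)-\tilde f(\mathbf x)s(\mathbf x)-R(\mathbf z)+\mathbb E[\tilde fs].$$

This is the orthogonal projection of $Gs$ onto the functions with mean zero in each argument, so $\mathbb Eh^2\le\|s\|_\infty^2\mathbb EG^2$. We have

$$T_n(G)=\mathbb E[\tilde fs]+\frac1n\sum_i\big((f-\tilde f)s\big)(\mathbf x_i)-\frac1{n(n-1)}\sum_{i\ne i'}h(\mathbf x_i,\mathbf x_{i'}).$$

The mean is $\mathbb E[fs]$, and the two sums are uncorrelated. In the last sum the term $(i,i')$ is correlated only with itself and with $(i',i)$. The Cauchy–Schwarz inequality gives the bound. ∎

Let $V$ consist of the mean-zero functions on $I$ whose derivative is smooth and compactly supported. On the circle, let $V$ consist of the real mean-zero trigonometric polynomials. In both cases $V$ is dense in the mean-zero parts of $L^2$ and $\mathcal H_1$. (On an interval, truncate the values of a function, hold it constant outside a compact subinterval, mollify, and subtract the mean.)

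On an interval, let $\Phi$ be the distribution function of $\rho$. Centring the factor $\frac12\operatorname{sign}(x-z)$ of the fundamental trick in $x$ gives

$$K^{\rm ft}(x,z)\equiv\frac{\mathbb 1\{x>z\}-(1-\Phi(z))}{a\rho(z)},\qquad a_*\equiv\sup_z\frac{\sqrt{\Phi(z)(1-\Phi(z))}}{\rho(z)}.\tag{4}$$

For $\beta\in V$, the integral $\int\mathbb 1\{x>z\}\beta'(z)\,dz$ equals $\beta(x)$ up to a constant, which the centring removes. Hence

$$\mathbb E_z[K^{\rm ft}(x,z)\,a\beta'(z)]=\beta(x),\qquad\sup_z\|K^{\rm ft}(\cdot,z)\|=a_*/a .\tag{5}$$

Suppose that $d=1$ and $a_*<\infty$, and take $G(x,z)=f(z)+K^{\rm ft}(x,z)\,af'(z)$. Then $\tilde f=f$, so $T_n(G)$ has variance $O(n^{-2})$. Here $R=-f'\,\nabla_\theta\Phi/\rho$ is the reparameterisation gradient of Figurnov et al. (2018). Thus (3) reads "log-derivative plus reparameterisation minus fundamental".

## 3 The General Case: The Minimax Risk

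In high dimension an exact representation of $f$ can have a very large second moment. Lemma 2.1 lets us use an inexact one without introducing bias. The following quantities measure this trade-off for interactions among $l$ coordinates.

Let $V_l$ be the algebraic tensor power of $V$, with closures $\mathcal L_l^0$ in $L^2$ and $\mathcal H_l^0$ in $\mathcal H_l$. These closures consist of the functions with mean zero in each variable. Write $D=D_{\{1,\dots,l\}}$ and

$$\lambda\equiv\sup_{0\ne\beta\in V}\|\beta\|^2/\|\beta\|_{\mathcal H}^2 .$$

Operator norms multiply under Hilbert tensor products, so $\|\beta\|^2\le\lambda^l\|\beta\|_{\mathcal H}^2$ on $\mathcal H_l^0$.

**Definition 3.1.** (Representation error.) For a kernel $K$ with $K(\cdot,\mathbf z)\in\mathcal L_l^0$, write $Kg=\mathbb E_{\mathbf z}[K(\cdot,\mathbf z)g(\mathbf z)]$. Let $\sigma_l(n)$ be the infimum of those $\sigma$ for which some such kernel satisfies

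$$\|\beta-KD\beta\|\le\sigma\|\beta\|_{\mathcal H}\ \ \text{for all }\beta\in\mathcal H_l^0,\qquad\operatorname*{ess\,sup}_{\mathbf z}\|K(\cdot,\mathbf z)\|\le\sigma\sqrt n .\tag{6}$$

With the convention $\lambda^\infty=0$, put

$$\tau(n,k)\equiv\max\Big\{\lambda^{k+1},\ \sup_{1\le l\le k}\sigma_l(n)^2\Big\}.$$

**Theorem 3.1.** (Optimality of pairwise estimators.) *For all $n\ge2$ and $0\le k\le\infty$,*

$$\boxed{\,\mathcal E(n,k)\asymp\tau(n,k)/n.\,}$$

*In every dimension, the upper bound is achieved by an unbiased estimator (3) that is linear in $f$.*

The two bounds are linked by a dual formula for $\sigma_l$. For $\kappa\in V_l\otimes V_l$, with derivatives acting on the second argument, define

$$\operatorname{tr}\kappa\equiv\mathbb E_{\mathbf z}\kappa(\mathbf z,\mathbf z),\qquad A(\kappa)\equiv\inf\sum_r\|\alpha_r\|\,\|\beta_r\|_{\mathcal H},\qquad B(\kappa)\equiv\mathbb E_{\mathbf z}\|D\kappa(\cdot,\mathbf z)\|.$$

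The infimum is over finite decompositions $\kappa=\sum_r\alpha_r\otimes\beta_r$ with $\alpha_r,\beta_r\in V_l$. We have $A(\kappa)\ge|\operatorname{tr}\kappa|$. Also $B(\kappa)>0$ for $\kappa\ne0$, because $D$ is injective on $V_l$.

**Lemma 3.2.** (Duality.) *The infimum in Definition 3.1 is attained, and*

$$\sigma_l(n)=\sup_{\kappa\ne0}\frac{\operatorname{tr}\kappa}{A(\kappa)+\sqrt n\,B(\kappa)}.\tag{7}$$

*Proof.* (Of Lemma 3.2.) If $K$ satisfies (6), then

$$\operatorname{tr}\kappa=\sum_r\langle\alpha_r,\beta_r-KD\beta_r\rangle+\mathbb E_{\mathbf z}\langle K(\cdot,\mathbf z),D\kappa(\cdot,\mathbf z)\rangle,$$

and so $\operatorname{tr}\kappa\le\sigma\,(A(\kappa)+\sqrt nB(\kappa))$.

Conversely, let $\sigma$ be the supremum in (7). Give $(V_l\otimes V_l)\times L^1(\rho^{\otimes l};\mathcal L_l^0)$ the norm $A(\kappa)+\sqrt n\,\|\eta\|_{L^1}$. On the subspace of pairs $(\kappa,D\kappa)$ the functional $\operatorname{tr}\kappa$ has norm $\sigma$. Extend it by the Hahn–Banach theorem. Since $\mathcal L_l^0$ is a separable Hilbert space, the dual of the second factor is $L^\infty(\rho^{\otimes l};\mathcal L_l^0)$. We obtain a kernel with $\operatorname{ess\,sup}\|K(\cdot,\mathbf z)\|\le\sigma\sqrt n$ and

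$$\big|\operatorname{tr}\kappa-\mathbb E_{\mathbf z}\langle K(\cdot,\mathbf z),D\kappa(\cdot,\mathbf z)\rangle\big|\le\sigma A(\kappa).$$

Taking $\kappa=\alpha\otimes\beta$ gives $|\langle\alpha,\beta-KD\beta\rangle|\le\sigma\|\alpha\|\|\beta\|_{\mathcal H}$. Now (6) follows by density. ∎

A fixed choice $\kappa=\beta\otimes\beta$ in (7) gives $\sigma_1(n)\ge c/\sqrt n$. Since $\tau(n,0)=\lambda$, for every $k$ we have

$$\tau(n,k)\ge c/n .\tag{8}$$

*Proof.* (Of the upper bound in Theorem 3.1.) Write $\tau=\tau(n,k)$, let $K_l$ attain $\sigma_l(n)$, and set

$$G(\mathbf x,\mathbf z)=f(\mathbf z)+\sum_{1\le|J|\le k}K_{|J|}(\mathbf x_J,\mathbf z_J)\,D_Jf(\mathbf z).$$

Then $R(\mathbf z)=\langle K_1(\cdot,z_1),s\rangle D_{\{1\}}f(\mathbf z)$, or $R=0$ if $k=0$. Thus $T_n(G)$ has order $k$.

Constants are orthogonal to mean-zero functions in both $L^2$ and $\mathcal H_1$. Hence the ANOVA decomposition $f=\sum_Jf_J(\mathbf x_J)$, with $f_J\in\mathcal H^0_{|J|}$, is orthogonal in both $L^2$ and $\mathcal H_d$. Averaging $D_Jf$ over the coordinates outside $J$ leaves $Df_J$. Therefore

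$$\|f-\tilde f\|^2=\sum_{1\le|J|\le k}\|f_J-K_{|J|}Df_J\|^2+\sum_{|J|>k}\|f_J\|^2\le\tau\|f\|_{\mathcal H}^2 .$$

For fixed $\mathbf z$ the terms of $G(\cdot,\mathbf z)$ are orthogonal, so (6) gives $\mathbb EG^2\le\max\{1,n\tau\}\|f\|_{\mathcal H}^2$. By Lemma 2.1,

$$\mathbb V[T_n(G)]\le5\,\|s\|_\infty^2\,\|f\|_{\mathcal H}^2\,\frac{\max\{\tau,1/n\}}n .$$

Combining this with (8) gives the upper bound. ∎

## 4 Lower Bound for Arbitrary Estimators

### 4.1 Gaussian priors

We use the classical passage from worst-case to average-case error (Bakhvalov, 1959; Traub et al., 1988).

First we remove the score. Fix $\phi\in V$ with $\langle\phi,s\rangle=1$, and consider $f(x_1,\mathbf y)=\phi(x_1)g(\mathbf y)$. Then $\mu(f)$ equals the mean $\mathcal I(g)$ of $g$, and $\|f\|_{\mathcal H}=\|\phi\|_{\mathcal H}\|g\|_{\mathcal H}$. The observations of $f$ can be computed from those of $g$. It therefore suffices to bound the risk of estimating $\mathcal I(g)$, at the cost of a constant and one dimension.

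If $\boldsymbol\zeta$ is a standard Gaussian vector and $\mathsf O$ is linear, then given $\mathsf O\boldsymbol\zeta$ the component of $\boldsymbol\zeta$ in $\ker\mathsf O$ is still standard Gaussian. So for any linear functional $\ell$,

$$\mathbb V[\ell(\boldsymbol\zeta)\mid\mathsf O\boldsymbol\zeta]\ge\ell(\mathbf v)^2/|\mathbf v|^2\qquad\text{for }0\ne\mathbf v\in\ker\mathsf O.\tag{9}$$

**Lemma 4.1.** (From posterior variance to risk.) *Let $g=\sum_r\zeta_re_r$ be a finite sum of smooth functions with independent standard Gaussian coefficients, and suppose $\mathbb E\|g\|_{\mathcal H}^2\le C_0$. Suppose that with probability at least $1/2$ the conditional variance of $\mathcal I(g)$, given the observations, is at least $\eta$. Then the minimax risk on the unit ball is at least $\eta/(200C_0)$.*

*Proof.* (Of Lemma 4.1.) The conditional law of $\mathcal I(g)$ is Gaussian. Any estimator therefore errs by at least $\sqrt\eta/2$ with probability at least $0.6\cdot\frac12$. By Markov's inequality, $\|g\|_{\mathcal H}^2>10C_0$ with probability at most $0.1$. The minimax risk on the ball of squared radius $10C_0$ is thus at least $0.2\,\eta/4$. Rescaling gives the claim. ∎

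### 4.2 A function hidden from the sample

**Lemma 4.2.** (Lower bound from one dual kernel.) *Let $1\le l\le k+1$ be finite, and let $\kappa\in V_l\otimes V_l$ have trace $1$. Put $\Gamma=A(\kappa)+\sqrt nB(\kappa)$ if $l\le k$, and $\Gamma=A(\kappa)$ if $l=k+1$. Then $\mathcal E(n,k)\ge c/(n\Gamma^2)$.*

We first prove the bound as if the derivatives were observed with noise. We then produce that noise by adding rapid oscillations to the integrand.

*Proof.* (Of Lemma 4.2.)

**Step 1: spreading the kernel.** Let $\mathbf y$ consist of $l$ blocks of $m$ coordinates. In Steps 1–3, limits and $O(\cdot)$ refer to $m\to\infty$ with $n,l,\kappa$ fixed.

Call a set of coordinates *admissible* if it has at most one element in each block. There are $\binom lbm^b$ admissible sets of size $b$. Let $u$ range over those of size $l$, ordered by block, and put

$$\bar\kappa(\mathbf x,\mathbf y)=m^{-l}\sum_u\kappa(\mathbf x_u,\mathbf y_u).$$

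We claim that there is a smooth function $\nu$ with the following properties, uniformly over admissible $J$, including $J=\emptyset$.

- **(a)** $\mathcal I(\nu)=1$ and $\|\nu-1\|_{\mathcal H}\to0$.
- **(b)** The difference $\Delta_J(\mathbf y)\equiv D_J\nu(\mathbf y)-(D_J\bar\kappa)(\mathbf y,\mathbf y)$ satisfies $\mathbb E\Delta_J^2=O(m^{-2|J|-1})$, and it vanishes if $|J|=l$.
- **(c)** $\sup|D_J\bar\kappa|=O(m^{-|J|})$, and $\mathbb E(D_J\bar\kappa(\mathbf x,\mathbf y))^2=O(m^{-l-|J|})$ for independent $\mathbf x,\mathbf y$.

For (c), only the $m^{l-|J|}$ terms with $u\supseteq J$ survive differentiation. They are bounded, and they are orthogonal as functions of $\mathbf x$.

For (a) and (b) on an interval, write $\kappa$ as a finite sum of products $\prod_{b=1}^l\alpha_b(x_b)\beta_b(y_b)$ with factors in $V$. Let $\operatorname{av}_b$ denote the average over coordinates $j$ in block $b$. Such a product contributes $\prod_b\operatorname{av}_b\alpha_b(x_j)\beta_b(y_j)$ to $\bar\kappa$. Define its contribution to $\nu$ to be

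$$\prod_b\operatorname{av}_b\nu_b(y_j),\qquad\text{where }\nu_b'=\alpha_b\beta_b'\text{ and }\mathbb E\nu_b=\langle\alpha_b,\beta_b\rangle.$$

Each factor is within $O(m^{-1/2})$ of its mean in $\mathcal H_m$. The products of these means sum to $\operatorname{tr}\kappa=1$, which proves (a). The contribution to $\Delta_J$ is

$$m^{-|J|}\prod_{j\in J}(a\alpha_{b(j)}\beta_{b(j)}')(y_j)\,\Big[\prod_b\operatorname{av}_b\nu_b-\prod_b\operatorname{av}_b(\alpha_b\beta_b)\Big],$$

where $b(j)$ is the block of $j$ and the products in the bracket run over blocks that miss $J$. Corresponding averages are bounded and have equal means. The bracket is thus $O(m^{-1/2})$ in $L^2$, and is zero if $|J|=l$. This proves (b).

On the circle, first average $\kappa$ over translations and coordinate reflections, applied to both arguments. This preserves the trace and does not increase $A$ or $B$. The result has the form $\kappa_0(\mathbf y-\mathbf x)$, with $\kappa_0$ even in each coordinate and $\kappa_0(\mathbf 0)=1$. Then $\nu=1$ satisfies (a) and (b).

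**Step 2: a model with noisy derivatives.** Write $\kappa=\sum_rc_r\alpha_r\otimes\beta_r$, now with $\alpha_r,\beta_r\in V_l$, so that

$$\|\alpha_r\|=\|\beta_r\|_{\mathcal H}=1,\qquad c_r>0,\qquad A'\equiv\sum_rc_r\le2A(\kappa).$$

All variables denoted by $\zeta$ are independent standard Gaussians. Take the prior

$$g=\zeta_0\,\nu+\sum_{u,r}\zeta_{u,r}\sqrt{\frac{c_r}{A'm^l}}\;\beta_r(\mathbf y_u).$$

Then $\mathcal I(g)=\zeta_0$, and $\mathbb E\|g\|_{\mathcal H}^2\le3$ for large $m$. Derivatives along inadmissible sets vanish identically and can be ignored.

Let $\mathcal J$ be the family of admissible $J$ with $1\le|J|\le k$. In the noisy model we observe the exact values $g(\mathbf x_i)$, together with

$$D_Jg(\mathbf x_i)+\sqrt{w_J(\mathbf x_i)}\,\zeta_{i,J},\qquad J\in\mathcal J.$$

For $|J|<l$ take $w_J=2^{-l}m^{-|J|}$. Sets $u$ of size $l$ belong to $\mathcal J$ only if $l\le k$. For these take

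$$w_u(\mathbf y)=m^{-l}\,\frac{W(\mathbf y_u)}{\mathbb EW},\qquad W(\mathbf z)\equiv\big(\|D\kappa(\cdot,\mathbf z)\|^2+B(\kappa)^2\big)^{1/2}.$$

The function $W$ is smooth, is bounded above and away from zero, and has bounded derivatives. We also have

$$\sum_{J\in\mathcal J}\mathbb Ew_J\le2,\qquad\mathbb EW\cdot\mathbb E_{\mathbf z}\frac{\|D\kappa(\cdot,\mathbf z)\|^2}{W(\mathbf z)}\le(\mathbb EW)^2\le4B(\kappa)^2.\tag{10}$$

**Step 3: a direction that changes no observation.** For $\boldsymbol\gamma\in\mathbb R^n$ put $g_{\boldsymbol\gamma}=\nu-\sum_i\gamma_i\bar\kappa(\mathbf x_i,\cdot)$. Let $\mathbf v(\boldsymbol\gamma)$ be the coefficient vector

$$v_0=1,\qquad v_{u,r}=-\sqrt{\frac{A'c_r}{m^l}}\sum_i\gamma_i\alpha_r(\mathbf x_{i,u}),\qquad v_{i,J}=-\frac{D_Jg_{\boldsymbol\gamma}(\mathbf x_i)}{\sqrt{w_J(\mathbf x_i)}} .$$

Substituting $\mathbf v(\boldsymbol\gamma)$ for $\boldsymbol\zeta$ gives $g=g_{\boldsymbol\gamma}$ and makes every noisy observation zero.

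It remains to cancel the values. By (a)–(c) with $J=\emptyset$, the matrix $(\bar\kappa(\mathbf x_i,\mathbf x_{i'}))$ tends to the identity in probability, and $\nu(\mathbf x_i)\to1$. With probability tending to one, this matrix is invertible and a unique $\boldsymbol\gamma^*$ makes all the values $g_{\boldsymbol\gamma^*}(\mathbf x_i)$ zero. Moreover $\boldsymbol\gamma^*\to\mathbf 1$ in probability.

The affine map $\boldsymbol\gamma\mapsto\mathbf v(\boldsymbol\gamma)$ has Lipschitz constant $O(1)$. This follows from the boundedness of the $\alpha_r$, the first part of (c), and $1/w_J=O(m^{|J|})$. It is therefore enough to bound $|\mathbf v(\mathbf 1)|$.

The entries $v_{u,r}$ contribute exactly $nA'^2$ to $\mathbb E|\mathbf v(\mathbf 1)|^2$. For the entries $v_{i,J}$ we use

$$D_Jg_{\mathbf 1}(\mathbf x_i)=\Delta_J(\mathbf x_i)-\sum_{i'\ne i}D_J\bar\kappa(\mathbf x_{i'},\mathbf x_i).$$

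If $|J|=b<l$, this has second moment $O(m^{-2b-1})$ by (b) and (c). There are $O(m^b)$ such sets, each with $1/w_J=O(m^b)$, so together they contribute $O(1/m)$.

If $J=u$, then $\Delta_u=0$, and given $\mathbf x_i$ the summands are independent and centred. The conditional second moment is $(n-1)m^{-2l}\|D\kappa(\cdot,\mathbf x_{i,u})\|^2$. By (10), these entries contribute at most $4n^2B(\kappa)^2$ in total, and they are present only if $l\le k$.

Since $A(\kappa)\ge1$ and $n\ge2$, we obtain $\mathbb E|\mathbf v(\mathbf 1)|^2\le5n\Gamma^2$ for large $m$. By Markov's inequality we may fix $m$ so that, with probability at least $2/3$, the matrix above is invertible and $|\mathbf v(\boldsymbol\gamma^*)|^2\le25n\Gamma^2$. On this event, (9) gives

$$\mathbb V[\mathcal I(g)\mid\text{observations in the noisy model}]\ge\frac1{25n\Gamma^2}.\tag{11}$$

On the same event the observations have a nonsingular covariance matrix. Indeed, each derivative carries its own noise. The values are linearly independent because the functions $\bar\kappa(\mathbf x_i,\cdot)$ lie in the support of the prior and their matrix of values is invertible.

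**Step 4: generating the noise.** For $J\in\mathcal J$ put $\Sigma_J(\mathbf y)=\sum_{j\in J}y_j$. Replace $g$ by $g^\Omega=g+\sum_{J\in\mathcal J}\chi_J$, where

$$\chi_J=\sqrt{\frac{w_J}{\Omega}}\sum_{\omega=\Omega+1}^{2\Omega}\frac{\zeta'_{J,\omega}\cos(\pi\omega\Sigma_J)+\zeta''_{J,\omega}\sin(\pi\omega\Sigma_J)}{(\pi a\omega)^{|J|}} .$$

This function is smooth, depends only on $\mathbf y_J$, and is well defined on the circle. Let $\Omega\to\infty$ with everything else fixed.

For $J'\subsetneq J$, the variance of $D_{J'}\chi_J(\mathbf y)$ is $O(\Omega^{-2})$ uniformly in $\mathbf y$. The same holds for $\mathcal I(\chi_J)$, and for each term of $D_J\chi_J$ in which $\sqrt{w_J}$ is differentiated. The remaining term of $D_J\chi_J$ has covariance

$$\sqrt{w_J(\mathbf y)w_J(\mathbf y')}\ \frac1\Omega\sum_{\omega=\Omega+1}^{2\Omega}\cos\big(\pi\omega(\Sigma_J(\mathbf y)-\Sigma_J(\mathbf y'))\big).$$

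This equals $w_J(\mathbf y)$ when $\mathbf y=\mathbf y'$. It tends to zero when $\Sigma_J(\mathbf y)-\Sigma_J(\mathbf y')\notin2\mathbb Z$, which holds almost surely for distinct samples.

Thus the joint covariance of $\mathcal I(g^\Omega)$ and the *exact* observations of $g^\Omega$ converges to that of the noisy model. A Gaussian conditional variance is continuous in the covariance wherever the observation block is nonsingular. By (11), for large $\Omega$ the conditional variance is at least $1/(50n\Gamma^2)$ with probability at least $1/2$. By (10), $\mathbb E\|g^\Omega\|_{\mathcal H}^2\le6$ for large $\Omega$. Lemma 4.1 now applies. ∎

*Proof.* (Of the lower bound in Theorem 3.1.) For $l\le k$, Lemma 4.2 and (7) give $\mathcal E(n,k)\ge c\,\sigma_l(n)^2/n$. For finite $k$, take $l=k+1$ and $\kappa=\beta^{\otimes l}\otimes\beta^{\otimes l}$, with $\beta\in V$ and $\|\beta\|=1$. Then $A(\kappa)\le\|\beta\|_{\mathcal H}^l$, and optimising over $\beta$ gives $\mathcal E(n,k)\ge c\lambda^{k+1}/n$. ∎

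## 5 Extension to Adaptive Sampling

The barrier at $n^{-2}$ holds under much weaker restrictions on the estimator, and in an explicit dimension. The proof compares the trace and Frobenius norm of a projection, in the spirit of the Schur technique surveyed by Krieg and Vybíral (2023).

**Theorem 5.1.** (Chosen points and all derivatives.) *Let $d\ge2n+1$. Suppose that a randomised algorithm chooses $n$ points adaptively, and observes $f$ and its partial derivatives of all orders at each. Its worst-case mean squared error over smooth $f$ with $\|f\|_{\mathcal H}\le1$ is at least $c/n^2$.*

*Proof.* (Of Theorem 5.1.) As in Section 4.1, it suffices to consider $\mathcal I(g)$ in $2n$ variables. Fix $\psi\in V$ taking values both above $1$ and below $-1$. Since $\mathbb E\psi=0$, for all $|t|\le1$ we have

$$\mathbb E[\psi;\psi>t]\ge\delta\equiv\min\{\mathbb E[\psi;\psi>1],\ \mathbb E[-\psi;\psi<-1]\}>0.$$

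Divide $[-1,1]$ into $2n$ equal cells. Let $S_b$ be a smooth nondecreasing function rising from $0$ to $1/n$, with $S_b'\le2$ compactly supported in the interior of cell $b$. Take the Gaussian prior with basis functions

$$e_{j,j',b}(\mathbf y)=\frac1{2n}\,S_b(\psi(y_j))\,\psi(y_{j'}),\qquad1\le j,j',b\le2n.$$

Pointwise, $\sum_bS_b^2\le2$ and $\sum_bS_b'^2\le4$. As $\psi$ and $\psi'$ are bounded, $\sum\|e_{j,j',b}\|_{\mathcal H}^2\le C$.

Consider any $n$ points $\mathbf x_i$. For each coordinate $j$, choose a set $\mathcal C_j$ of $n$ cells whose interiors contain none of the numbers $\psi(x_{ij})$. Put $\phi_j=\sum_{b\in\mathcal C_j}S_b\circ\psi$. This function is constant near each $x_{ij}$, and

$$\langle\phi_j,\psi\rangle=\sum_{b\in\mathcal C_j}\int S_b'(t)\,\mathbb E[\psi;\psi>t]\,dt\ge\delta .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ onto $\{\mathbf v:\sum_jv_j\phi_j(x_{ij})=0\text{ for all }i\}$. Its trace is at least $n$. Define

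$$g^*(\mathbf y)=\frac1{2n}\sum_{j'}\psi(y_{j'})\sum_j\Pi_{jj'}\,\phi_j(y_j).$$

Each inner sum is zero at every $\mathbf x_i$ and constant nearby. Hence $g^*$ vanishes in a neighbourhood of every $\mathbf x_i$. On the other hand,

$$\mathcal I(g^*)=\frac1{2n}\sum_j\Pi_{jj}\langle\phi_j,\psi\rangle\ge\frac\delta2 ,$$

and its coefficient vector has squared length $n\sum_{j,j'}\Pi_{jj'}^2=n\operatorname{tr}\Pi\le2n^2$. By (9), the conditional variance is at least $\delta^2/(8n^2)$ for every set of points.

Finally, fix the random seed of the algorithm. Each new point is a function of earlier observations. By induction, the conditional law of the Gaussian coefficients is the same as if the chosen points had been fixed in advance. Lemma 4.1 completes the proof. ∎

## 6 Illustrative Examples

### 6.1 Case of an interval

**Corollary 6.1.** (Critical length scale.) *Let $a_*$ be as in (4).*

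1. *If $a\ge a_*$, then $\lambda\le1/2$ and $\mathcal E(n,k)\asymp\lambda^k/n+1/n^2$.*
2. *If $a<a_*$, then $\mathcal E(n,\infty)\ge cn^{-2+\epsilon}$ for some $\epsilon>0$.*
3. *If $a_*<\infty$, then $\mathcal E(n,\infty)\le Cn^{-1-\epsilon}$ for some $\epsilon>0$.*

*Proof.* (Of Corollary 6.1.) Suppose that $a_*<\infty$. By (5), $\|\beta\|\le(a_*/a)\|D\beta\|$ on $V$, so $\lambda\le a_*^2/(a_*^2+a^2)<1$. The kernels $0$ and $(K^{\rm ft})^{\otimes l}$ give

$$\sigma_l(n)^2\le\min\{\lambda^l,\ (a_*/a)^{2l}/n\}.$$

Together with (8) and Theorem 3.1, this proves part 1. The minimum is at most $n^{-\epsilon}$ whenever $0<\epsilon<1$ and $\lambda^{1-\epsilon}(a_*/a)^{2\epsilon}\le1$. This proves part 3.

For part 2, choose $z_0$ with $\|K^{\rm ft}(\cdot,z_0)\|>1$. By density and continuity, some $\alpha\in V$ with $\|\alpha\|=1$ has $\langle\alpha,K^{\rm ft}(\cdot,z)\rangle>1$ for all $z$ near $z_0$. Take a nonzero $\beta\in V$ with $D\beta\ge0$ supported there. By (5), $\kappa=\alpha\otimes\beta$ satisfies $\operatorname{tr}\kappa>\mathbb E|D\beta|=B(\kappa)$.

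Normalise the trace to $1$, and write $A=A(\kappa)\ge1$ and $B=B(\kappa)<1$. Using $\kappa^{\otimes l}$ in (7) gives $\sigma_l(n)\ge(A^l+\sqrt nB^l)^{-1}$. The choice $l=\lceil\log n/(2\log(A/B))\rceil$ yields $\sigma_l(n)^2\ge cn^{-\log A/\log(A/B)}$, and $\log A/\log(A/B)<1$. ∎

For the uniform density on $[-1,1]$ we have $a_*=\sup_z\sqrt{1-z^2}=1$ and $\lambda=(1+\pi^2a^2/4)^{-1}$. Any density bounded away from zero has finite $a_*$, including the truncated Cauchy density in the example of Walder et al.

In part 1, the rate $n^{-2}$ is reached exactly when $k\ge\log n/\log(1/\lambda)-O(1)$. Derivatives of order $d$ are therefore unnecessary. Any fixed order, however, gains only a constant factor over $L_n$ in the minimax sense.

### 6.2 Case of the circle

For integers $\xi\ne0$ put $\lambda_\xi=(1+\pi^2a^2\xi^2)^{-1}$ and $v_\xi=(\pi a\xi)^{-2}$. Note that $\sum_{\xi\ne0}v_\xi=1/(3a^2)$.

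**Corollary 6.2.** (Exact rate at every length scale.) *If $a^2\ge1/3$, then $\mathcal E(n,k)\asymp\lambda_1^k/n+1/n^2$. If $a^2<1/3$, let $q>0$ be the unique solution of*

$$\sum_{\xi\ne0}\frac1{\pi^2a^2\xi^2\,(1+\pi^2a^2\xi^2)^q}=1.\tag{12}$$

*Then*

$$\boxed{\,\mathcal E(n,\infty)\asymp n^{-1}\big(n\sqrt{\log n}\big)^{-1/(1+q)}.\,}$$

*Proof.* (Of Corollary 6.2.) Extend $\lambda_{\boldsymbol\xi}$ and $v_{\boldsymbol\xi}$ multiplicatively to $\boldsymbol\xi\in(\mathbb Z\setminus\{0\})^l$. For a set $S=-S$ of such frequencies, consider the real kernel

$$K_S(\mathbf x,\mathbf z)=\sum_{\boldsymbol\xi\in S}\frac{e^{\mathrm i\pi\boldsymbol\xi\cdot(\mathbf x-\mathbf z)}}{\prod_j\mathrm i\pi a\xi_j}.$$

The operator $K_SD$ is the Fourier projection onto $S$, and $\|K_S(\cdot,\mathbf z)\|^2=\sum_Sv_{\boldsymbol\xi}$. If $a^2\ge1/3$, taking all frequencies gives $\sigma_l(n)^2\le1/n$. Since $\lambda=\lambda_1$, the first claim follows.

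Now let $a^2<1/3$. By (12), $P(\boldsymbol\xi)=v_{\boldsymbol\xi}\lambda_{\boldsymbol\xi}^q$ is a product probability distribution. Under $P$, the variable $X=\log(1/\lambda_{\boldsymbol\xi})$ is a sum of $l$ i.i.d. terms with mean $b>0$, positive variance and finite third moment. By the Berry–Esseen theorem, its distribution function is uniformly within $C/\sqrt l$ of the Gaussian one with the same mean and variance.

Define $t$ by $e^{(1+q)t}=n\sqrt{\log n}$. We may assume that $n$ is large, so that $t\asymp\log n$. We must show that $\sup_l\sigma_l(n)^2\asymp e^{-t}$.

*Upper bound.* For every $l$, each unit interval in $[t/2,\infty)$ contains $X$ with probability at most $C/\sqrt t$. This follows from Berry–Esseen if $l\ge t/(4b)$, and from Chebyshev's inequality otherwise. Take $S=\{X\le t\}$. Then $\|\beta-K_SD\beta\|^2\le e^{-t}\|\beta\|_{\mathcal H}^2$, and

$$\sum_Sv_{\boldsymbol\xi}=\mathbb E_P[e^{qX};X\le t]\le e^{qt/2}+\frac{Ce^{qt}}{\sqrt t}\le Cne^{-t}.$$

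Hence $\sigma_l(n)^2\le Ce^{-t}$ for all $l$.

*Lower bound.* Take $l=\lfloor t/b\rfloor$ and the finite set $S=\{|X-t|\le h\}$. For a sufficiently large constant $h$, Berry–Esseen gives $P(S)\ge1/\sqrt t$. The kernel

$$\kappa(\mathbf x,\mathbf z)=\frac1{P(S)}\sum_{\boldsymbol\xi\in S}P(\boldsymbol\xi)\cos\big(\pi\boldsymbol\xi\cdot(\mathbf z-\mathbf x)\big)$$

has trace $1$. Expanding each cosine of a difference shows that $A(\kappa)\le\max_S\lambda_{\boldsymbol\xi}^{-1/2}\le Ce^{t/2}$. By Parseval's identity,

$$B(\kappa)^2=\frac1{P(S)^2}\sum_S\frac{P(\boldsymbol\xi)^2}{v_{\boldsymbol\xi}}\le\frac{e^{-q(t-h)}}{P(S)}\le\frac{Ce^t}n .$$

Now (7) gives $\sigma_l(n)^2\ge ce^{-t}$. ∎

### 6.3 Case of the Gaussian

Walder et al. observe that the factor $1/p$ inflates the variance where the density is small, and leave a remedy open. For Gaussian samples on this space, no estimator can gain more than a logarithm.

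**Corollary 6.3.** (Gaussian samples.) *If $\rho$ is standard Gaussian, then*

$$\mathcal E(n,k)\asymp\frac{(1+a^2)^{-k}}n+\frac1{n\log n}.$$

*Proof.* (Of Corollary 6.3.) The orthonormal Hermite polynomials $H_{\boldsymbol\xi}$, with $\boldsymbol\xi\in\{1,2,\dots\}^l$, form an orthogonal basis of $\mathcal H_l^0$. They satisfy

$$\|H_{\boldsymbol\xi}\|_{\mathcal H}^2=\prod_j(1+a^2\xi_j)\ge a^2|\boldsymbol\xi|_1 .$$

In particular $\lambda=1/(1+a^2)$. It suffices to show, for large $n$, that $\sigma_1(n)^2\ge c/\log n$ and that $\sigma_l(n)^2\le C/\log n$ for all $l$.

*Lower bound.* Put $t=\sqrt{2\log n}$. The interval $[t,t+1/t]$ has probability at most $1/n$, and $\rho$ varies on it by a bounded factor. Rescale a fixed smooth bump to this interval and subtract its mean, obtaining $\beta\in V$. Then $\|\beta\|_{\mathcal H}\le Ct\|\beta\|$, and $\sqrt n\,\mathbb E|D\beta|\le\|D\beta\|$ by Cauchy–Schwarz. Taking $\kappa=\beta\otimes\beta$ in (7) gives $\sigma_1(n)\ge c/t$.

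*Upper bound.* For an integer $N\ge1$ let

$$K(\mathbf x,\mathbf z)=\sum_{|\boldsymbol\xi|_1\le N}\frac{H_{\boldsymbol\xi}(\mathbf x)H_{\boldsymbol\xi-\mathbf 1}(\mathbf z)}{\prod_ja\sqrt{\xi_j}},\qquad Q(\mathbf z)=\|K(\cdot,\mathbf z)\|^2 .$$

The operator $KD$ projects onto degrees at most $N$, so $\|\beta-KD\beta\|^2\le\|\beta\|_{\mathcal H}^2/(a^2N)$.

The sum has at most $2^N$ terms, and it is empty if $l>N$. Hypercontractivity (Nelson, 1973) gives $\|H\|_{L^4}\le3^{N/2}\|H\|$ for a Hermite polynomial $H$ of total degree at most $N$. Hence $\mathbb EQ^2\le C_1^N$, where $C_1=36\max\{1,a^{-4}\}$.

Set $K(\cdot,\mathbf z)$ to zero wherever $Q(\mathbf z)>\sqrt n$. The resulting change in $KD\beta$ has squared norm at most

$$\mathbb E[Q;Q>\sqrt n]\,\|D\beta\|^2\le C_1^Nn^{-1/2}\|\beta\|_{\mathcal H}^2.$$

With $N=\lfloor\log n/(4\log C_1)\rfloor$, the truncated kernel satisfies (6) with $\sigma^2=C/\log n$. ∎

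The lower bounds in this paper need only $s\in L^2$. They therefore also cover the unbounded score of a Gaussian location parameter.

## 7 Conclusion

On the Sobolev space behind the representer trick, pairwise interactions achieve the best error that can be guaranteed uniformly in the dimension. The constant-factor gain of Walder et al. can be raised to a factor of order $n$, and no further. The full gain requires a length scale at or above an explicit threshold, and derivatives of logarithmic order.

We have counted sample points, not the arithmetic cost of derivatives. Except in Theorem 5.1, we have not quantified the dimension at which the lower bounds take effect. Two further questions remain open: an explicit exponent on the cube for $a<1$, and whether chosen points improve the exponent below the threshold.
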